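# STABLE IDENTIFICATION OF THE MODES OF A RANDOM DIFFUSION COEFFICIENT WITHOUT REGULARIZATION. THE EXCEPTIONAL EXPONENT 1 − 2/d

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the modes $b=(b_1,\dots,b_M)$ of a random diffusion coefficient $a=m(1+p\,Y\cdot b)^{1/p}$ in dimension $d$ from $L^2$ measurements of the solution. The cases $p=1$ and $p=0$ are the affine and the log-affine model. The modes are merely measurable with values in a box, the factor $m$ is known, and the random vector $Y$ and the source are observed and independent. The vector $Y$ has a density and is bounded, or Gaussian if $p=0$. For a nondegenerate random source, we prove that the inverse map exists and is continuous in $L^2$ if and only if $p\neq 1-2/d$. In this setting the affine problem needs no regularization in any dimension, and the log-affine problem is unstable exactly in the plane. Under further assumptions, we treat observations in a small open set and a single deterministic source, obtain interior rates that are optimal up to a logarithm, and prove the convergence of two unregularized methods for the affine model.

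**Keywords.** Energy least-squares; H-measures; Inverse problem; Stochastic gradient; Stochastic parameter identification.

## 1. Introduction

Fix a probability space $(\Omega,\mathbb F,\mathbb P)$ and a bounded smooth domain $D\subset\mathbb R^d$. For a random coefficient $a$ and a random source $f$, let $u$ solve, almost surely,

$$-\nabla\cdot(a(\omega,x)\nabla u(\omega,x))=f(\omega,x)\ \text{ in }D,\qquad u(\omega,x)=0\ \text{ on }\partial D. \tag{1.1}$$

Jadamba, Khan, Sama, and Yang [1] estimate a coefficient $a=a_0+\sum_{t=1}^MY_ta_t$ from a measurement of $u$. They sample $Y$, impose pointwise bounds on the deterministic components, and apply an iteratively regularized stochastic gradient method to the convex energy least-squares (ELS) functional of [2]. They regard the problem as ill-posed and regularization as essential, and they leave noisy data and experiments in higher dimensions to future work. Regularization is also the starting point of [2, 3].

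This work asks whether the random part of the coefficient needs to be regularized at all. We consider

$$a_b(Y,x)=m(x)\,\phi_p\big(Y\cdot b(x)\big),\qquad \phi_p(s)=(1+ps)^{1/p},\qquad \phi_0(s)=e^s. \tag{1.2}$$

For $p=1$ this is the expansion of [1], with $a_0=m$ and $a_t=mb_t$. For $p=0$ and Gaussian $Y$ it is the lognormal model. As in [1], each realization of $u$ comes with the corresponding $Y$ and $f$. We assume that $m$ is known, that $Y$ has a density and is bounded (or Gaussian if $p=0$), and that $f$ is independent of $Y$. The unknown $b$ obeys pointwise bounds and nothing else.

Our main result, Theorem 2.3, states that for a nondegenerate random source the map $b\mapsto u$ has a continuous inverse, from $L^2(\Omega\times D)$ to $L^2(D)^M$, if and only if

$$p\ne p_d:=1-2/d .$$

Neither a penalty nor a smoothness bound is used, and the data are not differentiated. The factor $m$ may also be unknown if it lies in a compact set, so at most one of the $M+1$ deterministic components has to be regularized.

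The mechanism is visible for $d=1$, where convergence of the solutions for all sources amounts to weak convergence of $1/a$. If $(1+yb^n)^{-1}\rightharpoonup(1+yb)^{-1}$ for all small $y$, then both $b^n$ and $(b^n)^2$ have the correct weak limits, and so $b^n\to b$ strongly. For $p=-1$ the quadratic term is absent.

For a deterministic coefficient, pointwise bounds do not give stability, by the examples of Murat [4]. The known estimates, such as those in [5, 6], are conditional on the regularity of the competing coefficients; see also [7]. For random coefficients, Cârstea [8] studies what is determined by laws and moments of the data. Finotti and Santacesaria [9] obtain Lipschitz stability in the Calderón problem on compact sets that have high probability under a specially constructed law. We know of no earlier result that gives a continuous inverse on a full class of bounded measurable modes with $L^2$ data.

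Several ideas are borrowed. Our second-order calculation is a form of Tartar's small-amplitude homogenization [10], which was used for design and reconstruction in [11, 12]. Deducing strong convergence from the convergence of a nonlinear quantity is a classical device; see Visintin [13]. The exponent $p_d$ is that of the mixing rules of Landau and Lifshitz [14] and Matheron [15]. Our instability proof is a rigorous version of Looyenga's derivation [16] of that rule by repeated mixing.

The paper has five sections. Section 2 proves the main result and a version with local observations. Section 3 treats a deterministic source. Section 4 gives convergence rates and studies unregularized methods with noisy data. Section 5 contains some remarks.

## 2. A Stability Dichotomy for Random Parameters

Let $m$ be positive and measurable with $m,1/m\in L^\infty(D)$. Let $B\subset\mathbb R^M$ be a product of compact intervals with $0$ in its interior, and set

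$$K=\{b\in L^2(D)^M:\ b(x)\in B\text{ a.e.}\},\qquad U=\{y\in\mathbb R^M:\ 1+p\,y\cdot\beta>0\text{ for all }\beta\in B\}.$$

The set $U$ is open and convex, and it contains $0$. The following conditions hold throughout the paper.

- **(A₁)** $Y$ has a Lebesgue density $\varrho$. Either $Y$ takes its values in a compact subset of $U$, or $p=0$ and $Y$ is Gaussian.
- **(A₂)** $f\in L^2(\Omega,H^{-1}(D))$ is independent of $Y$.

We write $\|\cdot\|$ for the $L^2(D)$ norm and put $\mathscr X=L^2(\Omega\times D)$. Let $S_b(y):H^{-1}(D)\to H_0^1(D)$ be the solution operator for the coefficient $a_b(y,\cdot)$. The operator $S=S_b(0)$ does not depend on $b$, and the solution of (1.1) is $u_b=S_b(Y)f$. Uniformly in $b\in K$,

$$\|u_b\|_{H_0^1(D)}\le Ce^{C|Y|}\|f\|_{H^{-1}(D)}\in L^2(\Omega). \tag{2.1}$$

Likewise $\|\nabla(u_c-u_b)\|\le Ce^{C|Y|}\big\||c-b|\nabla u_b\big\|$. By dominated convergence, $b\mapsto u_b$ is therefore continuous from $K$ to $\mathscr X$.

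We call the problem *stable at* $b\in K$ if every sequence $b^n\in K$ with $u_{b^n}\to u_b$ in $\mathscr X$ satisfies $\|b^n-b\|\to0$. Stability includes uniqueness.

Let $\mathscr G$ be the space of all $g=\mathbb E[\gamma f]$, where $\gamma\in L^2(\Omega)$ is a function of $f$. For such $g$ and any open $O\subset D$, independence gives

$$\int\|(S_c(y)-S_b(y))g\|^2_{L^2(O)}\,\varrho(y)\,dy\le\mathbb E[\gamma^2]\,\|u_c-u_b\|^2_{L^2(\Omega\times O)}. \tag{2.2}$$

We call the source *nondegenerate* if it satisfies the next condition.

- **(A₃)** If $Q$ is a bounded measurable field of symmetric matrices and $\nabla\cdot(Q\nabla v)=0$ for all $v\in S\mathscr G$, then $Q=0$.

**Remark 2.1.** Condition (A₃) holds if $f$ has an injective covariance, since $\mathscr G$ is then dense. It also holds for suitable sources that take only $d(d+3)/2$ values. To see both claims, let $\zeta\in H_0^1(D)$ solve $-\Delta\zeta=1$, fix $x^0\in D$, and put $v_i=(x_i-x_i^0)\zeta$. The Jacobian of $(v_1,\dots,v_d)$ is analytic and nonzero at $x^0$, hence nonzero a.e. If the closure of $S\mathscr G$ contains all $v_i$ and $v_iv_j$, the product rule gives $Q\nabla v_i\cdot\nabla v_j=0$, and so $Q=0$.

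We will use two known results. For an even real function $\psi\in C(\mathbb S^{d-1})$, let $T_\psi$ be the Fourier multiplier with symbol $\psi(\xi/|\xi|)$.

**Theorem 2.1** (Tartar [10], Gérard [17]). *Let $h^n\to0$ weakly-$*$ in $L^\infty(D)^M$, and extend $h^n$ by zero. There are a subsequence, a nonnegative measure $\sigma$ on $D\times\mathbb S^{d-1}$, and a measurable field $\Pi(x,\xi)$ of symmetric positive semidefinite matrices of trace one such that*

$$\int\varphi\,h_s^n\,T_\psi h_t^n\,dx\to\int\varphi(x)\psi(\xi)\,\Pi_{st}\,d\sigma$$

*for all $\varphi\in C_c(D)$ and all $\psi$ as above.*

The choice $\psi=1$ shows that the $x$-marginal of $\Pi_{tt}\sigma$ has a bounded density $\nu_t$, the weak-$*$ limit of $(h_t^n)^2$. Thus $\sigma=0$ if and only if $\|h^n\|\to0$ along the subsequence.

**Theorem 2.2** (Meyers [18]). *Given $0<k_0\le k_1$, there are $q>2$ and $C$ such that, for every measurable coefficient with values in $[k_0,k_1]$, the solution $u\in H_0^1(D)$ with source $g$ satisfies $\|\nabla u\|_{L^q}\le C\|g\|_{L^\infty}$.*

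The following is our main result.

**Theorem 2.3.** *Assume* (A₁) *and* (A₂).

(i) *If $p\ne p_d$ and* (A₃) *holds, the problem is stable at every $b\in K$. That is, $b\mapsto u_b$ is a homeomorphism of $K$ onto its image in $\mathscr X$.*

(ii) *If $p=p_d$, then for every source the problem is unstable at each $b\in K$ whose values are not almost everywhere vertices of $B$.*

The proof requires some preparation. For a positive $a$ with $a,1/a\in L^\infty(D)$, let $\Gamma_a$ be the orthogonal projection of $L^2(D,a\,dx)^d$ onto $\nabla H_0^1(D)$, and put $\Gamma=\Gamma_m$. The norms $\|\Gamma_aE\|$ and $\|\nabla\cdot(aE)\|_{H^{-1}}$ are comparable.

Let $u$ and $\tilde u$ have the same source and the coefficients $a$ and $a(1+q)$. With $E=\nabla u$, we have $\nabla\tilde u=E-\Gamma_a(q\nabla\tilde u)$. Iterating this identity, we obtain

$$\nabla\tilde u=E-\Gamma_aqE+(\Gamma_aq)^2E-(\Gamma_aq)^3\nabla\tilde u. \tag{2.3}$$

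Set $\theta=(1-p)/2$. Then $\phi_p(s)=1+s+\theta s^2+O(s^3)$, and $d\theta=1$ exactly when $p=p_d$. For $\beta\in L^\infty(D)$, define

$$\mathscr L_\beta(v,w)=\int_Dm\beta\,\nabla v\cdot\nabla w,\qquad\mathscr N_\beta(v,w)=\int_Dm\beta\,\big[\Gamma(\beta\nabla v)-\theta\beta\nabla v\big]\cdot\nabla w .$$

If $v=Sg$ and $w=Sg'$, then (2.3) gives

$$\langle g',S_b(\tau e_t)g\rangle=\langle g',v\rangle-\tau\mathscr L_{b_t}(v,w)+\tau^2\mathscr N_{b_t}(v,w)+O(\tau^3). \tag{2.4}$$

**Lemma 2.1.** *Let $a$ be as above, and let $E,E'\in L^2(D)^d$.*

(i) *If $\zeta_N\in\mathbb R^d$, $|\zeta_N|\to\infty$, and $\zeta_N/|\zeta_N|\to\xi$, then*
$$\Gamma_a(e^{i\zeta_N\cdot x}E)-e^{i\zeta_N\cdot x}(\xi\cdot E)\xi\to0\quad\text{in }L^2(D)^d.$$

(ii) *In the setting of Theorem 2.1, let $y\in\mathbb R^M$ and $k_n=y\cdot h^n$. Then*
$$\int_Da\,k_n\Gamma_a(k_nE)\cdot E'\,dx\to\int a\,(\xi\cdot E)(\xi\cdot E')\,(y\cdot\Pi y)\,d\sigma .$$

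*Proof.* (i) For $\varphi\in C_c^\infty(D)$, the field $e^{i\zeta_N\cdot x}\varphi\xi$ differs from $\nabla\big(\varphi e^{i\zeta_N\cdot x}/(i|\zeta_N|)\big)$ by $o(1)$ in $L^2$. For $G\in C_c^\infty(D)^d$ with $G\perp\xi$,
$$\|\nabla\cdot(e^{i\zeta_N\cdot x}G)\|_{H^{-1}}\le C\Big(\big|\zeta_N/|\zeta_N|-\xi\big|+|\zeta_N|^{-1}\Big)\to0.$$
It remains to approximate $\xi\cdot E$ by $\varphi$, and $a(E-(\xi\cdot E)\xi)$ by $G$, in $L^2$.

(ii) Both sides are bounded by $C\|E\|\|E'\|$, so we may assume that $E$ and $aE'$ belong to $C_c^\infty(D)^d$. Let $\Phi_n$ be the Newtonian potential with $\Delta\Phi_n=k_n$, and let $W_n=\nabla^2\Phi_n$. Then $W_n\rightharpoonup0$ in $L^4$ by the Calderón–Zygmund inequality, and $\nabla\Phi_n\to0$ in $L^2(D)$ by compactness. Hence $W_nE=\nabla(E\cdot\nabla\Phi_n)+o(1)$, which gives $\Gamma_a(W_nE)=W_nE+o(1)$.

The symmetric matrix field $k_nI-W_n$ is divergence free. For $G\in C_c^\infty(D)^d$, the function
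$$\nabla\cdot\big((k_nI-W_n)G\big)=(k_nI-W_n):\nabla G$$
therefore tends to zero weakly in $L^2$, and so strongly in $H^{-1}$. Approximating $aE$ by such $G$ in $L^4$, we get $\Gamma_a((k_nI-W_n)E)\to0$. Thus $\Gamma_a(k_nE)=W_nE+o(1)$. Since $(W_n)_{ij}=T_{\xi_i\xi_j}k_n$, Theorem 2.1 yields the limit. □

**Lemma 2.2.** *Let $O\subset D$ be open, and let $u_{b^n}\to u_b$ in $L^2(\Omega\times O)$. For $g\in\mathscr G$ and $g'\in L^2(O)$, the functions $y\mapsto\langle g',(S_{b^n}(y)-S_b(y))g\rangle$ tend to zero on $U$, together with all their derivatives. Consequently,*

$$\mathscr L_{b^n_t}(v,w)\to\mathscr L_{b_t}(v,w),\qquad\mathscr N_{b^n_t}(v,w)\to\mathscr N_{b_t}(v,w) \tag{2.5}$$

*for $v$ and $w$ in the $H_0^1(D)$-closures of $S\mathscr G$ and $SL^2(O)$, respectively.*

*Proof.* On a connected complex neighborhood of $U$, the function $\phi_p(y\cdot\beta)$ is holomorphic in $y$ and has a positive real part for all $\beta\in B$. By the Lax–Milgram lemma, the functions in the statement are holomorphic and locally uniformly bounded there. By (2.2), each locally uniform limit of a subsequence vanishes on a subset of $\mathbb R^M$ of positive measure, and hence identically. Montel's theorem gives the first claim. The second follows from (2.4) and the uniform boundedness of the forms. □

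*Proof of Theorem 2.3.* (i) Let $u_{b^n}\to u_b$ in $\mathscr X$, and put $h^n=b^n-b$. It suffices to show that every subsequence of $h^n$ has a further subsequence that tends to zero. We may thus assume that $h^n\to h$ weakly-$*$.

By (2.5) with $O=D$, we have $\nabla\cdot(mh_t\nabla v)=0$ for all $v\in S\mathscr G$. Condition (A₃) gives $h=0$, and we pass to the subsequence of Theorem 2.1.

Since $\Gamma$ is self-adjoint, $(\mathscr N_{b_t^n}-\mathscr N_{b_t}-\mathscr N_{h_t^n})(v,w)$ is the integral of $h_t^n$ against a fixed $L^1$ function, and so it tends to zero. Hence $\mathscr N_{h_t^n}(v,w)\to0$ by (2.5). Lemma 2.1(ii) then gives

$$\int m\,\big[(\xi\cdot\nabla v)(\xi\cdot\nabla w)-\theta\,\nabla v\cdot\nabla w\big]\,\Pi_{tt}\,d\sigma=0 \tag{2.6}$$

for all $v\in S\mathscr G$ and $w\in H_0^1(D)$.

Let $Q_t$ be the density of the $x$-marginal of $m(\xi\otimes\xi-\theta I)\Pi_{tt}\sigma$. It is bounded and symmetric, so (2.6) and (A₃) imply $Q_t=0$. On the other hand,
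$$\operatorname{tr}Q_t=(1-d\theta)\,m\,\nu_t .$$
Since $d\theta\ne1$, every $\nu_t$ vanishes, and $\|h^n\|\to0$.

(ii) We first construct perturbations of size $\varepsilon$ that change the data by only $O(\varepsilon^3)$. Put $\psi_N(x)=\sum_{i=1}^d\cos(Nx_i)$. Let $c\in K$, and let $\lambda$ be measurable with $|\lambda|\le\varepsilon\le1$ and $c_N:=c+\lambda\psi_Ne_t\in K$ for all $N$. We claim that

$$\limsup_{N\to\infty}\|u_{c_N}-u_c\|_{\mathscr X}\le C_0\big(|1-d\theta|\,\varepsilon^2+\varepsilon^3\big), \tag{2.7}$$

where $C_0$ does not depend on $c$, $\lambda$, or $\varepsilon$. This holds for every $p$.

Fix $\omega$, and put $a=a_c(Y,\cdot)$, $E=\nabla u_c$, and $k=Y_t\lambda/(1+p\,Y\cdot c)$. We have $\phi_p'/\phi_p=(1+ps)^{-1}$ and $\phi_p''/\phi_p=2\theta(1+ps)^{-2}$. Hence $a_{c_N}=a(1+q)$ with $q=k\psi_N+\theta k^2\psi_N^2+O(\varepsilon^3)$. By (2.3),

$$\nabla(u_{c_N}-u_c)=-\Gamma_a(k\psi_NE)+\Gamma_a\big[k\psi_N\Gamma_a(k\psi_NE)-\theta k^2\psi_N^2E\big]+R_N,$$

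where $\|R_N\|\le Ce^{C|Y|}\|f\|_{H^{-1}}\,\varepsilon^3$. The first term tends weakly to zero. By Lemma 2.1(i), the $i$th component of $\Gamma_a(k\psi_NE)$ is $kE_i\cos(Nx_i)+o(1)$. Moreover, $\psi_N\cos(Nx_i)\rightharpoonup1/2$ and $\psi_N^2\rightharpoonup d/2$. The bracket therefore tends weakly to $\frac12(1-d\theta)k^2E$. Rellich's theorem, (2.1), and Fatou's lemma now give (2.7).

Next we accumulate these perturbations. Let $p=p_d$. There are an index $t$, a number $r>0$, and a set $A$ of positive measure on which $b\pm2re_t\in B$. Fix $\varepsilon\le\min\{1,r/d\}$. Starting from $\gamma_0=0$, define

$$A_j=\{x\in A:|\gamma_j(x)|\le r\},\qquad\gamma_{j+1}=\gamma_j+\varepsilon1_{A_j}\psi_{N_j},\qquad c^j=b+\gamma_je_t .$$

Then $|\gamma_j|\le2r1_A$, so $c^j\in K$. As long as $\|\gamma_j\|^2\le r^2|A|/2$, we have $|A_j|\ge|A|/2$. Also, $\|\gamma_{j+1}\|^2\to\|\gamma_j\|^2+\frac d2\varepsilon^2|A_j|$ as $N_j\to\infty$. By (2.7), we can thus choose $N_j$ so that

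$$\|\gamma_{j+1}\|^2\ge\|\gamma_j\|^2+\varepsilon^2|A|/8,\qquad\|u_{c^{j+1}}-u_{c^j}\|_{\mathscr X}\le2C_0\varepsilon^3 .$$

After at most $4r^2\varepsilon^{-2}+1$ steps, we reach $c\in K$ with
$$\|c-b\|^2>r^2|A|/2,\qquad\|u_c-u_b\|_{\mathscr X}\le2C_0(4r^2+1)\,\varepsilon.$$
Letting $\varepsilon\to0$ completes the proof. □

We now allow $m$ to vary, and write $u_{m,b}$ for the solution.

**Corollary 2.1.** *Let $p\ne p_d$, and let $\mathscr M$ be a compact subset of $L^2(D)$ whose elements lie between two positive constants. Assume* (A₃) *for some $m\in\mathscr M$, and let $b\in K$. If $(m_n,b^n)\in\mathscr M\times K$ and $u_{m_n,b^n}\to u_{m,b}$ in $\mathscr X$, then $m_n\to m$ and $b^n\to b$ in $L^2(D)$.*

*Proof.* Along a subsequence, $m_n\to\bar m$. Fix $y\in U$ and a bounded source. By Theorem 2.2 and Hölder's inequality, replacing $m_n$ with $\bar m$ changes the solution by $o(1)$ in $H_0^1(D)$, uniformly over $K$. By density, this holds for every source in $H^{-1}(D)$. Hence $u_{\bar m,b^n}\to u_{m,b}$ in $\mathscr X$ by (2.1).

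The proof of Lemma 2.2, evaluated at $y=0$, gives $\nabla\cdot((\bar m-m)\nabla v)=0$ for all $v\in S\mathscr G$. Thus $\bar m=m$, and Theorem 2.3(i) applies. □

**Remark 2.2.** Pointwise bounds on $m$ do not suffice in Corollary 2.1. The proof of Theorem 2.3(ii), applied to a deterministic factor $\phi_{p_d}(c(x))$, gives functions $m_n$ that are uniformly close to $m$ and satisfy $u_{m_n,b}\to u_{m,b}$ but $m_n\not\to m$.

The next variant uses sources and observations in an arbitrarily small open set.

**Theorem 2.4.** *Let $d\ge2$, $m=1$, and $p\ne p_d$. Let $D_0\Subset D$ be open with $D\setminus\overline{D_0}$ connected, and let $O\subset D\setminus\overline{D_0}$ be open and nonempty. Assume that the closure of $\mathscr G$ in $H^{-1}(D)$ contains $L^2(O)$. If $b^n,b\in K$ vanish outside $D_0$ and $u_{b^n}\to u_b$ in $L^2(\Omega\times O)$, then $\|b^n-b\|\to0$.*

*Proof.* We start with the usual Runge argument. Let $E\in L^2(D_0)^d$ be orthogonal to $\nabla SL^2(O)$, and write $\Gamma E=\nabla\zeta$ with $\zeta\in H_0^1(D)$. Then $\zeta$ vanishes in $O$ and is harmonic in $D\setminus\overline{D_0}$, so it vanishes there. For every harmonic function $v$ on $\mathbb R^d$, it follows that
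$$\int E\cdot\nabla v=\int\nabla\zeta\cdot\nabla v=0.$$
Hence $\nabla v$ lies in the $L^2(D_0)$-closure of $\nabla SL^2(O)$. The forms in (2.5) involve $\nabla v$ and $\nabla w$ only on $D_0$. Therefore (2.5) holds for all harmonic functions $v,w$ on $\mathbb R^d$.

Following Calderón [19], take $v,w=e^{(i\xi\pm\eta)\cdot x}$ with $\eta\perp\xi$ and $|\eta|=|\xi|$. Then $\nabla v\cdot\nabla w=-2|\xi|^2e^{2i\xi\cdot x}$, so the first limit in (2.5) gives $b^n\to b$ weakly-$*$.

As before, (2.6) follows for harmonic $v,w$. Taking $v=w=x_j$ and summing over $j$, we obtain $(1-d\theta)\int\nu_t=0$. □

**Remark 2.3.** By contrast, a deterministic bounded measurable conductivity in dimension three is not even determined by its full Dirichlet-to-Neumann map, according to the recent preprint [20].

## 3. Identification from a Deterministic Source

For $p=1$, we will use a simple identity. Given a source $g$, set $\mathscr C_b(y)=\langle g,S_b(y)g\rangle$. Then $\mathscr C_b(y)=\int a_b|\nabla S_b(y)g|^2$ and $\partial_{y_t}\mathscr C_b(y)=-\int mb_t|\nabla S_b(y)g|^2$. Consequently,

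$$\int_Dm\,|\nabla S_b(y)g|^2\,dx=\mathscr C_b(y)+y\cdot\nabla\mathscr C_b(y). \tag{3.1}$$

Thus the squared $H_0^1$ norm of the solution is a linear functional of the solution family, and this functional does not depend on $b$.

**Theorem 3.1.** *Let $m$ be Lipschitz, and let $f\in L^2(D)$ be deterministic with $f\ne0$ a.e. Put $G_b(x)=\mathbb E[\nabla u_b(x)\otimes\nabla u_b(x)]$.*

(i) *For every $p$, the convergence $u_{b^n}\to u_b$ in $\mathscr X$ implies $b^n\to b$ weakly-$*$. In particular, $b\mapsto u_b$ is injective on $K$.*

(ii) *If $|p|>1$, the problem is stable at every $b\in K$.*

(iii) *If $p=1$, the problem is stable at $b$ if and only if $G_b(x)$ is invertible for almost every $x$ at which $b(x)$ is not a vertex of $B$.*

(iv) *If $p=1$, then $G_b$ is invertible a.e. for every $b$ in a dense $G_\delta$ subset of $K$.*

*Proof.* The function $u_0=Sf$ belongs to $H^2(D)$. The divergence of $m\nabla u_0$ vanishes a.e. on $\{\nabla u_0=0\}$, so $\nabla u_0\neq0$ a.e.

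(i) By (2.5), every weak-$*$ limit point $h$ of $b_t^n-b_t$ satisfies $\nabla\cdot(h\nabla u_0)=0$. We use the commutator lemma of DiPerna and Lions [21]: for $V\in W^{1,1}_{\rm loc}$ and bounded $h$, mollification satisfies $\nabla\cdot(h_\varepsilon V)-(\nabla\cdot(hV))_\varepsilon\to0$ in $L^1_{\rm loc}$. It gives
$$\nabla\cdot(|h_\varepsilon|\nabla u_0)=\operatorname{sign}(h_\varepsilon)\,\nabla\cdot(h_\varepsilon\nabla u_0)\to0\quad\text{in }L^1_{\rm loc}(D).$$
Hence $\nabla\cdot(|h|\nabla u_0)=0$. Testing with $u_0$ yields $\int|h||\nabla u_0|^2=0$, so $h=0$.

(ii) By (i), the derivation of (2.6) applies, and we take $v=w=u_0$. Since $\theta\notin[0,1]$, the function $(\xi\cdot\nabla u_0)^2-\theta|\nabla u_0|^2$ has a fixed strict sign $\sigma$-a.e. Hence $\sigma=0$.

(iii) Assume the condition on $G_b$, let $u_{b^n}\to u_b$, and apply Theorem 2.1 to $h^n=b^n-b$. Fix $y\in U$. By Lemma 2.2, $S_{b^n}(y)f\rightharpoonup S_b(y)f$ in $H_0^1(D)$. By the same lemma and (3.1), the norms converge, so the convergence is strong. Therefore

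$$\nabla\cdot\big(m(y\cdot h^n)\nabla S_b(y)f\big)=\nabla\cdot\big(a_{b^n}\nabla(S_b(y)f-S_{b^n}(y)f)\big) \tag{3.2}$$

tends to zero in $H^{-1}(D)$. Lemma 2.1(ii) gives
$$\int m\,(\xi\cdot\nabla S_b(y)f)^2\,(y\cdot\Pi y)\,d\sigma=0 .$$
We integrate this against $\varrho(y)\,dy$. For each $(x,\xi)$, we have $y\cdot\Pi y>0$ for almost every $y$. Hence $\xi\cdot G_b(x)\xi=0$ $\sigma$-a.e., and $\sigma$ is carried by the set where $b(x)$ is a vertex. On that set the sign of $h_t^n(x)$ does not depend on $n$, so weak convergence implies strong convergence. Thus $\sigma=0$.

Conversely, suppose that the condition fails. There are then $t$, $r>0$, a set $A$ of positive measure on which $b\pm re_t\in B$, and a measurable unit field $\xi$ with $\xi\cdot\nabla u_b=0$ a.e. on $\Omega\times A$. Choose a unit field $\xi'$ that takes finitely many values and satisfies $|\xi'-\xi|\le\varepsilon$. Put
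$$k_N(x)=r1_A(x)\cos\big(N\xi'(x)\cdot x\big).$$
Then $\|k_N\|^2\to r^2|A|/2$. The identity (3.2) and Lemma 2.1(i) give
$$\limsup_N\|u_{b+k_Ne_t}-u_b\|_{\mathscr X}^2\le C\limsup_N\mathbb E\|\Gamma(k_N\nabla u_b)\|^2\le C\varepsilon^2 .$$
As $\varepsilon$ is arbitrary, the problem is unstable at $b$.

(iv) For a complex $\beta\in L^\infty(D)$, define
$$\mathscr D(\beta)=\det\big((\Gamma\beta)\nabla u_0,\dots,(\Gamma\beta)^d\nabla u_0\big).$$
Suppose that $G_b\xi=0$ on a set $A$, for a measurable unit field $\xi$. The analytic map $y\mapsto1_A\,\xi\cdot\nabla S_b(y)f$ vanishes on a set of positive measure, and hence on $U$. By (2.3), $\xi\cdot(\Gamma b_1)^j\nabla u_0=0$ on $A$ for every $j$, so $\mathscr D(b_1)=0$ on $A$. By Baire's theorem, it is enough to show that each set
$$K_\varepsilon=\{b\in K:\ |\{\mathscr D(b_1)=0\}|<\varepsilon\}$$
is open and dense. It is open because convergence in $K$ implies convergence of $\mathscr D(b_1)$ in measure.

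By Fubini's theorem, there is an orthonormal basis $\xi_1,\dots,\xi_d$ such that $E_k:=\xi_k\cdot\nabla u_0\ne0$ a.e. Put
$$\beta_k=3^ke^{iN^k\xi_k\cdot x},\qquad s_k=\beta_1+\dots+\beta_k,\qquad\beta=s_d .$$
Each monomial in $\beta_l\beta_ks_k^{j-1}$ is a plane wave whose direction tends to $\xi_{\max\{k,l\}}$ as $N\to\infty$. Lemma 2.1(i) and induction on $j$ therefore give
$$(\Gamma\beta)^j\nabla u_0=\sum_{k=1}^d\beta_ks_k^{j-1}E_k\xi_k+o(1)\quad\text{in }L^2(D)^d.$$
The determinant of the main terms is of Vandermonde type. Its modulus is
$$\prod_k|\beta_kE_k|\prod_{k<l}|s_l-s_k|\ \ge\ \prod_k|E_k|>0 .$$
We can thus fix $N$ such that $Z=\{\mathscr D(\beta)=0\}$ has measure less than $\varepsilon$.

Now let $b$ take its values in a compact subset of the interior of $B$. Such $b$ are dense in $K$. For $x\notin Z$, the polynomial
$$(\tau_1,\tau_2)\mapsto\mathscr D(b_1+\tau_1\operatorname{Re}\beta+\tau_2\operatorname{Im}\beta)(x)$$
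is nonzero, because its homogeneous part of degree $d(d+1)/2$ equals $\mathscr D(\beta)(x)$ at $(1,i)$. By Fubini's theorem, almost every small real $(\tau_1,\tau_2)$ yields an element of $K_\varepsilon$. □

## 4. Unregularized Estimation of Random Parameters

### 4.1. Output least-squares

Let $b^\dagger\in K$ be the true parameter, and let the data satisfy $\|z-u_{b^\dagger}\|_{\mathscr X}\le\delta$ with $\delta>0$. Every minimizing sequence of $\|u_b-z\|_{\mathscr X}$ over $K$ eventually satisfies $\|u_b-u_{b^\dagger}\|_{\mathscr X}\le3\delta$. Wherever the problem is stable, plain least-squares therefore converges as $\delta\to0$, without a penalty or early stopping. The next result gives a rate. Smoothness is required only of $b^\dagger$.

**Theorem 4.1.** *Let $p\ne p_d$, let $m$ be Lipschitz, and let $\varrho$ have a positive lower bound on a closed cube that contains $0$. Let $D'\Subset D''\Subset D$ be open. Assume that $S\mathscr G$ contains functions $v_0,v_1,\dots,v_d$ that equal $|x|^2/2,x_1,\dots,x_d$ on $D''$. If $b^\dagger\in K\cap H^s(D)^M$ with $0<s\le1$, then every $b\in K$ with $\|u_b-u_{b^\dagger}\|_{\mathscr X}\le\delta\le1/2$ satisfies*

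$$\|b-b^\dagger\|_{L^2(D')}\le C\big(\delta|\log\delta|^\kappa\big)^{s/(s+1)}. \tag{4.1}$$

*Here $\kappa$ depends only on $M$. The constant $C$ is independent of $b$ and $\delta$, and it depends on $b^\dagger$ only through a bound on its $H^s$ norm.*

The condition on $\mathscr G$ can be met by a bounded source that takes $d+1$ values.

*Proof.* Write $v_j=Sg_j$, and expand the $L^2(D)$-valued function $(S_b(y)-S_{b^\dagger}(y))g_j$ in orthonormal Legendre polynomials on the cube. The coefficient of index $\alpha$ has norm at most $C\delta$ by (2.2). Its norm is also at most $Ce^{-c|\alpha|}$, because the function is holomorphic and uniformly bounded on a fixed neighborhood of the cube. The derivatives of order at most two of these polynomials grow polynomially in $|\alpha|$. Summing, we find that the first and second derivatives at $y=0$ have $L^2(D)$ norm at most $C\eta$, where $\eta=\delta|\log\delta|^\kappa$.

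Fix $t$, and put $\beta=b_t^\dagger$ and $h=b_t-\beta$. Define $V_j\in H_0^1(D)$ by $\nabla V_j=\Gamma(h\nabla v_j)$. By (2.3) and (2.4), for all $w\in H^2$ with compact support in $D''$,

$$\|V_j\|\le C\eta,\qquad|\mathscr L_h(v_j,w)|+|(\mathscr N_{\beta+h}-\mathscr N_\beta)(v_j,w)|\le C\eta\|w\|_{H^2}. \tag{4.2}$$

For $\varphi$ supported in $D''$, the functions $w_0=-\varphi$ and $w_j=x_j\varphi$, $1\le j\le d$, satisfy

$$\sum_{j=0}^d\nabla v_j\otimes\nabla w_j=\varphi I. \tag{4.3}$$

From (4.2) and (4.3), we obtain $|\int mh\varphi|+|\int mh\,\partial_j\varphi|\le C\eta\|\varphi\|_{H^2}$.

Fix $\chi\in C_c^\infty(D'')$ with $\chi=1$ on $D'$. Every element of $H^1(\mathbb R^d)$ has the form $\psi-\Delta\psi$ with $\psi\in H^3(\mathbb R^d)$, and
$$\chi(\psi-\Delta\psi)=\chi\psi+\nabla\chi\cdot\nabla\psi-\nabla\cdot(\chi\nabla\psi).$$
Hence $\|\chi mh\|_{H^{-1}(\mathbb R^d)}\le C\eta$. By (4.2), we also have $\|\chi\nabla V_j\|_{H^{-1}(\mathbb R^d)}\le C\eta$.

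Put $X=\|\chi h\|$. Testing the equation for $V_j$ with $\chi^2V_j$ gives $\|\chi\nabla V_j\|\le C(X+\eta)$. By interpolation,

$$\|\chi mh\|_{H^{-s}}+\|\chi\nabla V_j\|_{H^{-s}}\le C\eta^s(X+\eta)^{1-s}. \tag{4.4}$$

From now on, take $\varphi=\chi^2$ in (4.3). Then $\nabla w_j=\chi Z_j$ with $Z_j\in C_c^\infty(D'')^d$. For $k\in L^\infty(D)$, let $\Phi$ be its Newtonian potential, and write $\Gamma(k\nabla v_j)=\nabla\zeta_j$ with $\zeta_j\in H_0^1(D)$. In $D''$, the function $r_j=\zeta_j-\nabla\Phi\cdot\nabla v_j$ satisfies
$$\nabla\cdot(m\nabla r_j)=(kI-\nabla^2\Phi):\nabla(m\nabla v_j)-\nabla\cdot(m\nabla^2v_j\nabla\Phi)\in L^2(D'').$$
By interior $H^2$ regularity, the function
$$\mathscr Rk:=\sum_jZ_j\cdot\big[\Gamma(k\nabla v_j)-\nabla^2\Phi\,\nabla v_j\big]=\sum_jZ_j\cdot\big[\nabla r_j+\nabla^2v_j\nabla\Phi\big]$$
obeys $\|\mathscr Rk\|_{H^1}\le C\|k\|_{L^\infty}$. By (4.3),
$$\sum_j\Gamma(k\nabla v_j)\cdot\nabla w_j=\chi^2k+\chi\mathscr Rk.$$
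Using this with $k=\beta+h$, we obtain

$$\begin{aligned}\sum_j(\mathscr N_{\beta+h}-\mathscr N_\beta)(v_j,w_j)={}&(1-d\theta)\int m\chi^2h^2+\int\chi mh\,\big[\mathscr R(\beta+h)+(1-2d\theta)\chi\beta\big]\\&+\sum_j\int m\beta Z_j\cdot\chi\nabla V_j .\end{aligned}$$

The bracket and the fields $m\beta Z_j$ are bounded in $H^s(\mathbb R^d)$. Since $d\theta\ne1$, (4.2) and (4.4) give
$$X^2\le C\eta+C\eta^s(X+\eta)^{1-s}.$$
Therefore $X\le C\eta^{s/(s+1)}$. □

The exponent in (4.1) cannot be improved by any method, even one that knows $\delta$, $s$, and a bound on the $H^s$ norm.

**Theorem 4.2.** *Let $m$ be Lipschitz, $f\in L^2(\Omega\times D)$, and $0<s\le1$. Let $D'\subset D$ be open and nonempty. For large $N$, there are $b^N,\tilde b^N\in K$, supported in $D'$ and bounded in $H^s$, such that*
$$\|b^N-\tilde b^N\|\ge cN^{-s},\qquad\|u_{b^N}-u_{\tilde b^N}\|_{\mathscr X}\le CN^{-1-s}.$$

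*Proof.* Take $0\ne\chi\in C_c^\infty(D')$ and a field $V\in C_c^\infty(D')^d$ that equals $(1,0,\dots,0)$ near the support of $\chi$. For large $N$, the map $\Psi(x)=x+\pi V(x)/N$ is a diffeomorphism of $D$. Put
$$b^N=N^{-s}\chi\cos(Nx_1)\,e_1,\qquad\tilde b^N=b^N\circ\Psi.$$
Both are bounded in $H^s$, and $N^s\|b^N-\tilde b^N\|\to\sqrt2\,\|\chi\|$.

Fix $\omega$. Let $q=\phi_p(Y\cdot b^N)-1$, $u_0=Sf$, and $w=u_{b^N}-u_0$. Then
$$-\nabla\cdot(m(1+q)\nabla w)=\nabla\cdot(q\,m\nabla u_0),\qquad\|\nabla w\|=O(N^{-s}).$$
The function $\tilde w=u_{\tilde b^N}-u_0$ solves the same equation with $q\circ\Psi$ in place of $q$. By a change of variables, $w\circ\Psi$ solves the equation for $\tilde w$ up to two errors. The coefficient is perturbed by $O(N^{-1})$ in $L^\infty$. The right-hand side is perturbed by $O(N^{-1-s})$ in $H^{-1}$, because $m\nabla u_0\in H^1(D)^d$.

Hence $\|\tilde w-w\circ\Psi\|=O(N^{-1-s})$. Also, $\|w\circ\Psi-w\|\le CN^{-1}\|\nabla w\|$. The resulting constant is at most $Ce^{C|Y|}\|f\|$, which is square integrable. □

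**Remark 4.1.** The restriction $s\le1$ in Theorem 4.1 is also necessary. By (2.7), perturbations of size $\varepsilon$ can change the data by only $O(\varepsilon^2)$. No exponent above $1/2$ is therefore possible in (4.1), unless $b^\dagger$ takes only vertex values on $D'$.

### 4.2. Energy least-squares with $L^2$ data

The ELS functional of [1, 2] is convex, but it involves the gradient of the data. The identity (3.1) removes this obstacle without a smoothing parameter.

Let $p=1$ and $f\in L^2(\Omega\times D)$, and suppose that $\varrho$ has a positive lower bound on some ball. Fix $r\in C_c^1(\mathbb R^M)$, supported in that ball, with $\int r^2=1$. Let $\mathbb E_r$ denote the expectation with the weight $r^2(Y)/\varrho(Y)$. Define

$$\|v\|_0^2=\mathbb E_r\int_Dv^2,\qquad\|v\|_1^2=\mathbb E_r\int_Dm|\nabla v|^2,\qquad\Lambda(v)=\mathbb E_r\Big[\Big(1-M-\frac{2Y\cdot\nabla r(Y)}{r(Y)}\Big)\int_Dfv\Big].$$

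By independence, $|\Lambda(v)|\le C\|v\|_0$. Multiplying (3.1) by $r^2$, integrating by parts in $y$, and averaging over $f$, we get

$$\|u_b\|_1^2=\Lambda(u_b)\qquad\text{for every }b\in K. \tag{4.5}$$

Thus all exact solutions lie on the boundary of the known set $\mathscr B=\{v:\|v\|_1^2\le\Lambda(v)\}$. This set is a closed ball in the Hilbert space of $H_0^1(D)$-valued fields normed by $\|\cdot\|_1$. Being convex and weakly compact, it is also closed for $\|\cdot\|_0$.

Given $z\in\mathscr X$, let $\hat z$ be its $\|\cdot\|_0$-projection onto $\mathscr B$, and consider

$$\min_{b\in K}J(b):=\frac12\,\mathbb E_r\int_Da_b\,|\nabla(u_b-\hat z)|^2\,dx. \tag{4.6}$$

**Theorem 4.3.** *Under the assumptions of this subsection, (4.6) is a solvable convex problem. Suppose that the identification problem is stable at $b^\dagger$ and that $z^n\to u_{b^\dagger}$ in $\mathscr X$. Then any corresponding minimizers $b^n$ satisfy $\|b^n-b^\dagger\|\to0$.*

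*Proof.* We have
$$2J(b)=\mathbb E_r\Big[\langle f,u_b\rangle-2\langle f,\hat z\rangle+\int a_b|\nabla\hat z|^2\Big],\qquad\langle f,u_b\rangle=\sup_{v\in H_0^1(D)}\Big(2\langle f,v\rangle-\int a_b|\nabla v|^2\Big).$$
Hence $J$ is convex, as was shown in [2]. It is continuous, so it attains its minimum on $K$.

Since $u_{b^\dagger}\in\mathscr B$, we have $\|\hat z^n-u_{b^\dagger}\|_0\to0$. Since $\mathscr B$ is bounded, $\hat z^n\rightharpoonup u_{b^\dagger}$ for $\|\cdot\|_1$. Moreover, by (4.5),
$$\|\hat z^n\|_1^2\le\Lambda(\hat z^n)\to\Lambda(u_{b^\dagger})=\|u_{b^\dagger}\|_1^2 .$$
Thus $\|\hat z^n-u_{b^\dagger}\|_1\to0$. The inequality $J(b^n)\le J(b^\dagger)$ then gives $\|u_{b^n}-u_{b^\dagger}\|_1\to0$.

Lemma 2.2, applied with the density $r^2$, shows that $S_{b^n}(y)g\rightharpoonup S_{b^\dagger}(y)g$ for all $y\in U$ and $g\in\overline{\mathscr G}$. Every functional that annihilates $\mathscr G$ annihilates $f$ almost surely, so $f\in\overline{\mathscr G}$ almost surely. Rellich's theorem and (2.1) give $u_{b^n}\to u_{b^\dagger}$ in $\mathscr X$, and stability applies. □

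### 4.3. A stochastic gradient method without regularization

Let $p=1$, and let $(Y_n,f_n)$ be independent copies of $(Y,f)$. We observe
$$z_n=S_{b^\dagger}(Y_n)f_n+\eta_n.$$
The errors $\eta_n$ are i.i.d., centered, and independent of the inputs, and $\mathbb E\|\eta_n\|^2_{H^1(D)}<\infty$. They need not be small. Starting from any $b^1\in K$, compute

$$u_n=S_{b^n}(Y_n)f_n,\qquad g_n=m\,\big(\nabla u_n\cdot\nabla(z_n-u_n)\big)\,Y_n,\qquad b^{n+1}=P_B\Big[b^n-\frac1n\,g_n\Big], \tag{4.7}$$

where $P_B$ is the pointwise projection onto $B$. Compared with the scheme of [1], we have dropped the regularization term and replaced $(u_n+z_n)/2$ with $u_n$. The second change makes $g_n$ affine in the noise. Updates of this form go back to Alt, Hoffmann, and Sprekels [22].

**Theorem 4.4.** *Let $p=1$ and $f\in L^\infty(\Omega\times D)$. Assume that the problem is stable at $b^\dagger$, as it is under* (A₃). *Then the iterates (4.7) satisfy $\|b^n-b^\dagger\|\to0$ almost surely.*

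*Proof.* By Theorem 2.2 and Hölder's inequality, there is $\alpha\in(1,2)$ with $\|g_n\|_{L^\alpha}\le C(1+\|\nabla\eta_n\|)$. For $\beta,\beta'\in B$ and $\gamma\in\mathbb R^M$,
$$|P_B[\beta-\gamma]-\beta'|^2\le|\beta-\beta'|^2-2\gamma\cdot(\beta-\beta')+C|\gamma|^\alpha.$$
This follows from the nonexpansiveness of $P_B$ if $|\gamma|\le1$, and from the boundedness of $B$ otherwise.

Put $v_n=S_{b^\dagger}(Y_n)f_n-u_n$. The two state equations give
$$\int_D(a_{b^n}-a_{b^\dagger})\nabla u_n\cdot\nabla v_n=\int_Da_{b^\dagger}|\nabla v_n|^2.$$
The left-hand side differs from $\int g_n\cdot(b^n-b^\dagger)$ by a term that is linear in $\eta_n$. Let $\mathbb F_n$ be generated by the inputs and errors of the first $n-1$ steps. Then
$$\mathbb E\big[\|b^{n+1}-b^\dagger\|^2\,\big|\,\mathbb F_n\big]\le\|b^n-b^\dagger\|^2-\frac cn\|u_{b^n}-u_{b^\dagger}\|_{\mathscr X}^2+\frac C{n^\alpha},$$
where $b^n$ is held fixed in the $\mathscr X$ norm.

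The last term is summable. By the Robbins–Siegmund theorem [23] (see also [1, Theorem 2.2]), almost surely $\|b^n-b^\dagger\|$ converges and $\sum_nn^{-1}\|u_{b^n}-u_{b^\dagger}\|_{\mathscr X}^2<\infty$. Hence $u_{b^n}\to u_{b^\dagger}$ along a subsequence. By stability, $b^n\to b^\dagger$ along that subsequence, so the limit of $\|b^n-b^\dagger\|$ is zero. □

## 5. Concluding Remarks

We determined when the bounded measurable modes of the coefficient (1.2) depend continuously on $L^2$ data, given the factor $m$, observed inputs that satisfy (A₁) and (A₂), and a nondegenerate source. Oscillations of the modes leave a second-order term in the data whose trace is $1-d\theta$ times their variance. They can be hidden only when $p=1-2/d$. The continuity is pointwise, and Theorem 4.1 quantifies it in terms of the smoothness of the true parameter.

Several questions remain open. For a single deterministic source and $-1\le p<1$ with $p\ne p_d$, we have proved only uniqueness and weak stability. This range includes the lognormal model in three dimensions. We do not know whether the logarithm in (4.1) is needed. We have also not treated sources that depend on $Y$, such as the one in the numerical example of [1], or data for which $Y$ is not observed.

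## References

[1] B. Jadamba, A.A. Khan, M. Sama, Y. Yang, An iteratively regularized stochastic gradient method for estimating a random parameter in a stochastic PDE. A variational inequality approach, J. Nonlinear Var. Anal. 5 (2021), 865–880.

[2] B. Jadamba, A.A. Khan, M. Sama, H.-J. Starkloff, C. Tammer, A convex optimization framework for the inverse problem of identifying a random parameter in a stochastic partial differential equation, SIAM/ASA J. Uncertain. Quantif. 9 (2021), 922–952.

[3] J. Borggaard, H.-W. van Wyk, Gradient-based estimation of uncertain parameters for elliptic partial differential equations, Inverse Problems 31 (2015), 065008.

[4] F. Murat, Contre-exemples pour divers problèmes où le contrôle intervient dans les coefficients, Ann. Mat. Pura Appl. 112 (1977), 49–68.

[5] R.V. Kohn, B.D. Lowe, A variational method for parameter identification, RAIRO Modél. Math. Anal. Numér. 22 (1988), 119–158.

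[6] A. Bonito, A. Cohen, R. DeVore, G. Petrova, G. Welper, Diffusion coefficients estimation for elliptic partial differential equations, SIAM J. Math. Anal. 49 (2017), 1570–1592.

[7] M. Bachmayr, V.K. Nguyen, Identifiability of diffusion coefficients for source terms of non-uniform sign, arXiv:1809.05178.

[8] C.I. Cârstea, A note on several inverse problems with generally random coefficients, arXiv:2605.20004.

[9] L. Finotti, M. Santacesaria, The Calderón problem with random conductivities: Lipschitz stability with high probability, arXiv:2612.22558.

[10] L. Tartar, H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations, Proc. Roy. Soc. Edinburgh Sect. A 115 (1990), 193–230.

[11] G. Allaire, S. Gutiérrez, Optimal design in small amplitude homogenization, ESAIM Math. Model. Numer. Anal. 41 (2007), 543–574.

[12] S. Gutiérrez, J. Mura, Small amplitude homogenization applied to inverse problems, Comput. Mech. 41 (2008), 699–706.

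[13] A. Visintin, Strong convergence results related to strict convexity, Comm. Partial Differential Equations 9 (1984), 439–466.

[14] L.D. Landau, E.M. Lifshitz, Electrodynamics of Continuous Media, Pergamon Press, Oxford, 1960.

[15] G. Matheron, Éléments pour une théorie des milieux poreux, Masson, Paris, 1967.

[16] H. Looyenga, Dielectric constants of heterogeneous mixtures, Physica 31 (1965), 401–406.

[17] P. Gérard, Microlocal defect measures, Comm. Partial Differential Equations 16 (1991), 1761–1794.

[18] N.G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa 17 (1963), 189–206.

[19] A.P. Calderón, On an inverse boundary value problem, In: Seminar on Numerical Analysis and its Applications to Continuum Physics, pp. 65–73, Soc. Brasil. Mat., Rio de Janeiro, 1980.

[20] OpenAI, Nonuniqueness for bounded measurable scalar conductivities in three dimensions, preprint, github.com/openai/math, 2026.

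[21] R.J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, Invent. Math. 98 (1989), 511–547.

[22] H.W. Alt, K.-H. Hoffmann, J. Sprekels, A numerical procedure to solve certain identification problems, In: Optimal Control of Partial Differential Equations, vol. 68 of Internat. Ser. Numer. Math., pp. 11–43, Birkhäuser, Basel, 1984.

[23] H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, In: Optimizing Methods in Statistics, pp. 233–257, Academic Press, New York, 1971.
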